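# LIPSCHITZIAN PROPERTIES OF SUBJETS AND SECOND-ORDER SMOOTHNESS OF INFIMAL CONVOLUTIONS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz-like subdifferentials of prox-regular and subdifferentially continuous functions are known to be locally single-valued. We determine what the Lipschitz-like property means for second-order subjets, which are never single-valued. Call a subhessian critical if it lies on the boundary of the set of subhessians. We prove that the subjet mapping of a lower semicontinuous function on a Hilbert space is Lipschitz-like around one element with a critical subhessian if and only if the function is locally $C^{2,1}$. The Hölder version of this equivalence holds for exponents $\alpha\in(1/2,1]$ and fails, already in the plane, for $\alpha\le1/2$. For prox-regular and prox-bounded functions, the Lipschitz-like property of subhessians along the localized subdifferential graph, around one critical subhessian, is shown to be equivalent to the local $C^{2,1}$ property of infimal convolutions with small parameter.

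*Mathematics Subject Classification.* 49J52, 49J53, 46C05.

*Key words and phrases.* Subjets, subhessians, Lipschitz-like mappings, infimal convolutions, prox-regular functions.

## 1. Introduction

This paper concerns the way in which *subjets*, the second-order lower approximations of a function, depend on the base point. Subjets are a basic tool in the theory of viscosity solutions [7] and have been studied in variational analysis in [3, 9, 10, 13], among other places.

At first order, good dependence on the base point forces smoothness. This goes back to Kenderov's theorem [15] on monotone mappings, which Levy and Poliquin [18] carried over to subdifferentials of prox-regular functions in finite dimensions; see also [14] for proximal mappings. Using infimal convolutions, Bačák, Borwein, Eberhard, and Mordukhovich [2, Theorem 5.4] showed that a prox-regular and subdifferentially continuous function on a Hilbert space is locally $C^{1,1}$ if its subdifferential is Lipschitz-like. Subjets enter [2] as an auxiliary tool. We ask *what happens when the Lipschitz-like property is imposed on the subjet itself*, a question that does not seem to have been considered before.

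The first-order mechanism, a reduction to single-valuedness, is unavailable here. Together with a pair $(p,Q)$, the subjet contains all $(p,Q')$ with $Q'\preceq Q$. The answer depends on whether the reference *subhessian* $Q$ is an interior or a boundary point of the set of subhessians. In the second case we call it *critical*.

Around a noncritical subhessian, the Lipschitz-like property yields no more smoothness than $C^{1,1}$. Around a critical one, it is equivalent to the local $C^{2,1}$ property, for any lower semicontinuous function. Thus an arbitrarily small piece of the boundary controls the entire Hessian, although a critical subhessian may agree with the Hessian in only one direction. The Hölder version of this equivalence has the sharp threshold $\alpha=1/2$.

For nonsmooth functions it is natural to let the base point move along the graph of the subdifferential. For prox-regular and prox-bounded functions having a critical subhessian, we obtain in this way criteria for second-order smoothness of *infimal convolutions*. The closest earlier criteria known to us are those of Poliquin and Rockafellar [21] and their developments in [11, 12, 16]. They are finite-dimensional and are expressed through strict proto-differentiability, generalized twice differentiability, or equivalent conditions. Ours involve only the subhessians in one small ball, cover Hölder and Lipschitz continuity of the Hessian, and hold in every Hilbert space.

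In finite dimensions one can work at points of twice differentiability, where the subhessians are the operators below the Hessian. In infinite dimensions such points may not exist even for convex $C^{1,1}$ functions, as $\sum_n\max\{x_n,0\}^2$ on $\ell_2$ shows. We use instead an exact correspondence between *rank-one* subhessians of a strongly convex function and upper second derivatives of its conjugate *along lines*.

Several ingredients have earlier sources. Second-order conjugate duality goes back to Crouzeix [8] and Seeger [22]. The transport of subjets by infimal convolutions appears in [2, 7, 9]. Reducing infinite-dimensional jets to finite dimensions by partial minimization is an idea of Lions [19]. The test operator in Theorem 4.2 is a rank-one case of Krein's extremal extension [17].

Section 2 collects definitions, and Section 3 develops the duality tools. Section 4 treats $C^{1,1}$ and prox-regular functions and leads to the criteria of Theorem 4.3. Section 5 contains our principal result, Theorem 5.2, together with examples showing its sharpness.

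Throughout, $H\ne\{0\}$ is a real Hilbert space, not necessarily separable. By $\mathbb S$ we denote the space of bounded self-adjoint operators on $H$, with the operator norm and the usual order $\preceq$, and we put $(u\otimes u)h:=\langle u,h\rangle u$. Balls $B_\delta(\cdot)$ are open, product spaces carry the maximum norm, and derivatives are in the Fréchet sense. "Lower semicontinuous" is abbreviated to *lsc*.

## 2. Some Preliminaries on Subjets

**Definition 2.1.** *Let $f:H\to(-\infty,\infty]$. The* subjet *$\partial^{2,-}f(x)$ at $x\in\operatorname{dom}f$ consists of the pairs $(p,Q)\in H\times\mathbb S$ such that*
$$f(x+h)\ge f(x)+\langle p,h\rangle+\tfrac12\langle Qh,h\rangle+o(\|h\|^2).$$
*It is empty for $x\notin\operatorname{dom}f$. The elements of*
$$\mathcal Q_f(x,p):=\{Q\in\mathbb S\mid (p,Q)\in\partial^{2,-}f(x)\}$$
*are the* subhessians *of $f$ at $x$ for $p$. A subhessian is* critical *if it is a boundary point of this set.*

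Subjets are convex sets, and their first components form the proximal subdifferential $\partial_{\rm p}f(x)$. Put
$$m_f(x,p;Q):=\liminf_{h\to0}\frac{2\big(f(x+h)-f(x)-\langle p,h\rangle\big)-\langle Qh,h\rangle}{\|h\|^2}.$$
This quantity is nonincreasing in $Q$, decreases by $t$ when $tI$ is added to $Q$, and is nonnegative exactly on $\mathcal Q_f(x,p)$. Hence the latter set is closed, and for $s\ge0$ we have
$$\operatorname{dist}\big(Q,\mathcal Q_f(x,p)\big)\le s\iff Q-sI\in\mathcal Q_f(x,p).\tag{1}$$
Moreover, $Q$ is critical if and only if $m_f(x,p;Q)=0$. Critical subhessians exist for each $p\in\partial_{\rm p}f(x)$ unless $\mathcal Q_f(x,p)=\mathbb S$.

If $f$ is differentiable at $x$, we omit $p=\nabla f(x)$ from the notation, so that $\partial^{2,-}f(x)=\{\nabla f(x)\}\times\mathcal Q_f(x)$. If $f$ is $C^2$ around $x$, then
$$\mathcal Q_f(x)=\{Q\in\mathbb S\mid Q\preceq\nabla^2f(x)\}.\tag{2}$$

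**Definition 2.2.** *Let $F:W\rightrightarrows Y$, where $W$ is a subset of a normed space and $Y$ is a normed space, and let $\bar y\in F(\bar w)$. For $\delta>0$, let $E_\delta(w',w'')$ be the least $s\in[0,\infty]$ such that*
$$\operatorname{dist}(y,F(w''))\le s\quad\text{for all }y\in F(w')\cap B_\delta(\bar y)$$
*and the same holds with $w',w''$ interchanged. We say that $F$ is:*

(i) locally continuous *at $(\bar w,\bar y)$ if, for some $\delta>0$, we have $E_\delta(w',w'')\to0$ as $w',w''\to\bar w$;*

(ii) $\alpha$-Hölder-like *around $(\bar w,\bar y)$, where $\alpha\in(0,1]$, with radius $\delta$ and modulus $L$ if*
$$E_\delta(w',w'')\le L\|w'-w''\|^\alpha\quad\text{for all }w',w''\in W\text{ near }\bar w.\tag{3}$$
*For $\alpha=1$ this is the* Lipschitz-like *property of Aubin* [1].

A mapping $F:H\to H$ is *strictly differentiable* at $\bar x$ with derivative $A$ if, for each $\varepsilon>0$, the mapping $F-A$ is $\varepsilon$-Lipschitz near $\bar x$. Strict differentiability at all points of an open set amounts to the $C^1$ property there.

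Besides Rademacher's theorem, we use the following standard facts. The first two are in [6, Chapter 1] and the last two in [5].

- **(F1)** A finite lsc function whose proximal subgradients on an open ball have norm at most $\ell$ is $\ell$-Lipschitz on that ball.
- **(F2)** If $\psi$ is proper, lsc, and bounded below, and $c>0$, then $\psi+c\|\cdot-\zeta\|^2$ attains its infimum for a dense set of $\zeta\in H$.
- **(F3)** A continuous convex function $\psi$ on $H$ is differentiable on a dense set. At each point $x$ of differentiability, $\operatorname{diam}\partial\psi(B_t(x))\to0$ as $t\downarrow0$.
- **(F4)** If $g$ is proper and lsc and $g-\frac\sigma2\|\cdot\|^2$ is convex for some $\sigma>0$, then its conjugate $g^*$ is differentiable and $\nabla g^*=(\partial g)^{-1}$ is $\sigma^{-1}$-Lipschitz.

We also need a familiar convexity test.

**Lemma 2.3.** *Let $f$ be finite and continuous on an open convex set $U$, and let $R\in\mathbb S$. Suppose that for every $x\in U$ there is $p$ with $(p,R)\in\partial^{2,-}f(x)$. Then $f-\frac12\langle R\,\cdot,\cdot\rangle$ is convex on $U$.*

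*Proof.* We may assume that $R=0$. Suppose that $f+\varepsilon\|\cdot\|^2$ is not convex for some $\varepsilon>0$. Then its restriction to some segment, minus an affine function, has a maximum at an interior point. The symmetric second differences at this point are nonpositive, whereas the subjet inequality makes them positive for small steps. This contradiction proves convexity, and it remains to let $\varepsilon\downarrow0$. □

**Prox-regular functions.** Let $\partial f$ be the limiting subdifferential [2, Definition 3.1]. It contains $\partial_{\rm p}f$ and reduces to the gradient for $C^1$ functions. Given $\bar p\in\partial f(\bar x)$, put
$$\Gamma_\varepsilon:=\big\{(x,p)\in B_\varepsilon(\bar x,\bar p)\ \big|\ p\in\partial f(x),\ |f(x)-f(\bar x)|<\varepsilon\big\}.$$
Following [20], $f$ is *prox-regular* at $\bar x$ for $\bar p$ if there are $\varepsilon,r>0$ such that
$$f(u)\ge f(x)+\langle p,u-x\rangle-\tfrac r2\|u-x\|^2\quad\text{for all }(x,p)\in\Gamma_\varepsilon\tag{4}$$
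and all $u\in B_\varepsilon(\bar x)$. It is *prox-bounded* if $f+c\|\cdot\|^2$ is bounded below for some $c$.

If $f$ has both properties, then halving $\varepsilon$ and increasing $r$ makes (4) valid for all $u\in H$; cf. [2, Proposition 4.3]. We always choose the constants in this way and write $\Gamma:=\Gamma_\varepsilon$ and $\bar w:=(\bar x,\bar p)$. By (4), $f$ is continuous along $\Gamma$, so the germ of $\Gamma$ at $\bar w$ does not depend on $\varepsilon$. For subdifferentially continuous functions it is the germ of the graph of $\partial f$.

Finally, the *infimal convolution* with parameter $\lambda>0$ is
$$f_\lambda(z):=\inf_{u\in H}\Big(f(u)+\frac1{2\lambda}\|u-z\|^2\Big).$$

## 3. Subhessians, Conjugates, and Infimal Convolutions

Our first lemma describes the subhessians of the form $TT^*$ through the behavior of the conjugate function along the range of $T$ alone.

**Lemma 3.1.** *Let $g:H\to(-\infty,\infty]$, $x\in\operatorname{dom}g$, $y\in H$, and $\sigma>0$ satisfy*
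$$\Delta(h):=g(x+h)-g(x)-\langle y,h\rangle\ge\tfrac\sigma2\|h\|^2\quad\text{for all }h\in H.$$
*Put $\Phi(k):=g^*(y+k)-g^*(y)-\langle x,k\rangle$. Then $0\le\Phi(k)\le\|k\|^2/(2\sigma)$. Furthermore, for any bounded linear operator $T$ from a nonzero Hilbert space into $H$,*
$$TT^*\in\mathcal Q_g(x,y)\iff\limsup_{k\to0}\frac{2\Phi(Tk)}{\|k\|^2}\le1.\tag{5}$$

*Proof.* Since $g^*(y)=\langle x,y\rangle-g(x)$, we have $\Phi=\Delta^*$, which gives the bounds on $\Phi$. Fix $\theta\in(0,1)$.

Let $TT^*\in\mathcal Q_g(x,y)$. Apply the subjet inequality to $\theta\Delta$ and the growth condition to $(1-\theta)\Delta$. This gives $\rho>0$ such that $\Delta(h)\ge\frac\theta2\|T^*h\|^2$ for $\|h\|\le\rho$. For these $h$,
$$\langle Tk,h\rangle-\Delta(h)\le\langle k,T^*h\rangle-\tfrac\theta2\|T^*h\|^2\le\frac{\|k\|^2}{2\theta}.$$
If $\|h\|>\rho$ and $\|Tk\|\le\sigma\rho/2$, the left-hand side is nonpositive. Thus $\Phi(Tk)\le\|k\|^2/(2\theta)$ for small $k$, and we let $\theta\uparrow1$.

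Conversely, the right-hand side of (5) implies that $\Phi(Tk)\le\|k\|^2/(2\theta)$ for small $k$. Taking $k=\theta T^*h$ with $h$ small, we get
$$\Delta(h)\ge\langle Tk,h\rangle-\Phi(Tk)\ge\tfrac\theta2\|T^*h\|^2.$$
Hence $\theta TT^*$ belongs to the closed set $\mathcal Q_g(x,y)$, and we again let $\theta\uparrow1$. □

For a function $\varphi$ of class $C^{1,1}$, consider the upper second derivative along lines,
$$d(y,u):=\limsup_{t\to0}\frac{2\big(\varphi(y+tu)-\varphi(y)-t\langle\nabla\varphi(y),u\rangle\big)}{t^2}.\tag{6}$$
The next lemma shows that it suffices to control this quantity on one small ball of directions.

**Lemma 3.2.** *Let $\varphi$ be $C^{1,1}$ around $\bar y$, and let $u_0\in H$ and $\rho>0$. Assume that $d(y,u)\to d(\bar y,u)$ as $y\to\bar y$, uniformly for $\|u-u_0\|\le\rho$. Then $\nabla\varphi$ is strictly differentiable at $\bar y$.*

*Proof.* For $v\ne0$, put $\hat v:=\rho v/\|v\|$ and
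$$q_y(v):=\frac{\|v\|^2}{\rho^2}\Big(\frac{d(y,u_0+\hat v)+d(y,u_0-\hat v)}2-d(y,u_0)\Big),$$
and let $q_y(0):=0$. Given $\varepsilon>0$, there is a ball $V$ centered at $\bar y$ such that
$$|q_y(v)-q_{\bar y}(v)|\le\varepsilon\|v\|^2\quad\text{for all }y\in V,\ v\in H.\tag{7}$$

Take $y'\in V$ and a finite-dimensional subspace $Z$ containing $u_0$. By Rademacher's theorem, the restriction of $\varphi$ to $(y'+Z)\cap V$ is twice differentiable at almost every point $y$ of this set. At such a point, $d(y,\cdot)$ coincides on $Z$ with the Hessian form of the restriction. By the parallelogram law, so does $q_y$.

Since $\varepsilon$ is arbitrary, (7) shows that on each such $Z$ the function $q_{\bar y}$ is a limit of quadratic forms. It is therefore a quadratic form on $H$. It is bounded on the unit sphere because $\nabla\varphi$ is Lipschitz. Write $q_{\bar y}(v)=\langle Bv,v\rangle$ with $B\in\mathbb S$, and put $\psi:=\varphi-\frac12q_{\bar y}$.

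Now fix $y',y''\in V$, and choose $Z$ containing $u_0$, $y''-y'$, and $\nabla\psi(y'')-\nabla\psi(y')$. By (7), the restriction of $\psi$ to the convex set $(y'+Z)\cap V$ has Hessian of norm at most $\varepsilon$ almost everywhere. Its gradient is Lipschitz, and hence is $\varepsilon$-Lipschitz. This gradient is the orthogonal projection of $\nabla\psi$ onto $Z$, so the choice of $Z$ gives
$$\|\nabla\psi(y'')-\nabla\psi(y')\|\le\varepsilon\|y''-y'\|.$$
Thus $\nabla\varphi$ is strictly differentiable at $\bar y$ with derivative $B$. □

We close this section with the passage from a prox-regular function to its infimal convolution. Assertion (i) below is known [4, 20, 2], and (ii) is a two-sided form of [2, Lemma 3.4]; cf. [9]. We prove both for completeness.

Let $\mathcal O$ be the open set of $Q\in\mathbb S$ for which $I+\lambda Q$ is positive and invertible. The mapping
$$\Psi(Q):=\lambda^{-1}\big(I-(I+\lambda Q)^{-1}\big)$$
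is a diffeomorphism of $\mathcal O$ onto $-\mathcal O$.

**Proposition 3.3.** *Let $f$ be lsc, prox-bounded, and prox-regular at $\bar x$ for $\bar p$, and let $0<\lambda<1/r$. Put $\Pi(x,p):=x+\lambda p$ and $\bar z:=\Pi\bar w$.*

(i) *The mapping $\Pi$ is bi-Lipschitz from $\Gamma$ onto a neighborhood of $\bar z$, and $\nabla f_\lambda(x+\lambda p)=p$ for $(x,p)\in\Gamma$. In particular, $f_\lambda$ is $C^{1,1}$ around $\bar z$.*

(ii) *For $w\in\Gamma$ and $Q\in\mathcal O$, we have $Q\in\mathcal Q_f(w)$ if and only if $\Psi(Q)\in\mathcal Q_{f_\lambda}(\Pi w)$.*

*Proof.* Put $\sigma:=\lambda^{-1}-r$. Let $w'=(x',p')$ and $w''=(x'',p'')$ belong to $\Gamma$. Adding two instances of (4) gives
$$\langle\Pi w'-\Pi w'',x'-x''\rangle\ge\lambda\sigma\|x'-x''\|^2.$$
Hence $\Pi$ is bi-Lipschitz on $\Gamma$.

To see that its image is a neighborhood of $\bar z$, consider the nonnegative function
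$$\psi(u):=f(u)-f(\bar x)-\langle\bar p,u-\bar x\rangle+\tfrac r2\|u-\bar x\|^2.$$
Up to an additive constant, $f+\frac1{2\lambda}\|\cdot-z\|^2$ equals $\psi+\frac\sigma2\|\cdot-\zeta\|^2$, where $\zeta:=\bar x+(z-\bar z)/(\lambda\sigma)$. By (F2), it has a minimizer $x$ for a dense set of $z$. Then $p:=(z-x)/\lambda\in\partial_{\rm p}f(x)$ and
$$\psi(x)+\tfrac\sigma2\|x-\zeta\|^2\le\tfrac\sigma2\|\bar x-\zeta\|^2.$$
It follows that $(x,p)\in\Gamma_{\varepsilon/2}$ when $z$ is close to $\bar z$.

Every $z$ near $\bar z$ is thus a limit of points $\Pi(x_n,p_n)$ with $(x_n,p_n)\in\Gamma_{\varepsilon/2}$. Since $\Pi$ is bi-Lipschitz, these pairs converge to some $(x,p)$. Lower semicontinuity and (4) with $u=x$ give $f(x_n)\to f(x)$. Passing to the limit in (4) then yields $p\in\partial_{\rm p}f(x)$. So $(x,p)\in\Gamma$ and $\Pi(x,p)=z$.

Finally, fix $(x,p)\in\Gamma$ and put $z:=x+\lambda p$. By (4), Lemma 3.1 applies to $g:=f+\frac1{2\lambda}\|\cdot\|^2$ with $y:=z/\lambda$. Since $f_\lambda=\frac1{2\lambda}\|\cdot\|^2-g^*(\cdot/\lambda)$, we have
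$$f_\lambda(z+k)=f_\lambda(z)+\langle p,k\rangle+\frac{\|k\|^2}{2\lambda}-\Phi(k/\lambda).\tag{8}$$
Hence $\nabla f_\lambda(z)=p$, which completes the proof of (i).

For $Q\in\mathcal O$, put $R:=Q+\lambda^{-1}I$. The inclusion $Q\in\mathcal Q_f(x,p)$ means that $R\in\mathcal Q_g(x,y)$. By (5) with $T=R^{1/2}$, this is equivalent to $\Phi(k)\le\frac12\langle R^{-1}k,k\rangle+o(\|k\|^2)$. By (8), the latter says that $\lambda^{-1}I-\lambda^{-2}R^{-1}=\Psi(Q)$ belongs to $\mathcal Q_{f_\lambda}(z)$. □

## 4. Subhessians of Prox-Regular Functions

We begin with functions of class $C^{1,1}$. The following pointwise result is the core of the paper.

**Theorem 4.1.** *Let $f$ be $C^{1,1}$ around $\bar x$, and let $\bar Q\in\mathcal Q_f(\bar x)$ be critical. Then $\mathcal Q_f$ is locally continuous at $(\bar x,\bar Q)$ if and only if $\nabla f$ is strictly differentiable at $\bar x$.*

*Proof.* Let $\nabla f$ be strictly differentiable at $\bar x$ with derivative $A$, and let $\varepsilon>0$. Integration along segments gives
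$$\Big|m_f(x;Q)-\inf_{\|e\|=1}\langle(A-Q)e,e\rangle\Big|\le\varepsilon\tag{9}$$
for all $x$ near $\bar x$ and all $Q\in\mathbb S$. By (1), $E_\delta(x',x'')\le2\varepsilon$ near $\bar x$, which proves the "if" part.

For the converse, subtract a quadratic function so that $\bar Q=0$. Let $\delta$ be as in Definition 2.2(i), and put $\eta:=\delta/4$ and $\sigma:=\delta/8$. By (1), $-\sigma I\in\mathcal Q_f(x)$ for all $x$ in a small closed ball $U$ centered at $\bar x$. Define $g:=f+\frac\eta2\|\cdot\|^2$ on $U$ and $g:=\infty$ elsewhere. Then
$$\sigma I\in\mathcal Q_g(x)=\mathcal Q_f(x)+\eta I\quad\text{for all }x\in\operatorname{int}U.\tag{10}$$

By Lemma 2.3 and (F4), the function $\varphi:=g^*$ is $C^{1,1}$. Moreover, $\nabla g$ is a bi-Lipschitz mapping of $\operatorname{int}U$ onto the open set $(\nabla\varphi)^{-1}(\operatorname{int}U)$, with inverse $\nabla\varphi$. We write $y,y',y'',\bar y$ for the images of $x,x',x'',\bar x$ under $\nabla g$.

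Let $d$ be given by (6). Applying Lemma 3.1 to the operator $t\mapsto t\sqrt s\,u$ on $\mathbb R$, we get
$$s\,u\otimes u\in\mathcal Q_g(x)\iff s\,d(y,u)\le1\qquad(s>0,\ u\in H).\tag{11}$$
Only small rank-one operators are controlled by our assumption, so we introduce the truncation
$$\tilde d(y,u):=\max\{d(y,u),\|u\|^2/\delta\}\le\|u\|^2/\sigma.$$
We claim that for $x',x''$ near $\bar x$ and $E:=E_\delta(x',x'')$,
$$\tilde d(y'',u)\le(1+E/\sigma)\,\tilde d(y',u)\quad\text{for all }u\in H.\tag{12}$$

Indeed, let $u\ne0$ and $s:=1/\tilde d(y',u)$. Then $0\preceq s\,u\otimes u\preceq\delta I$, and (11) gives
$$s\,u\otimes u-\eta I\in\mathcal Q_f(x')\cap B_\delta(0).$$
By (1), $s\,u\otimes u-EI\in\mathcal Q_g(x'')$. Using (10) and the convexity of this set, we obtain
$$\frac{\sigma s}{\sigma+E}\,u\otimes u=\frac\sigma{\sigma+E}\,(s\,u\otimes u-EI)+\frac E{\sigma+E}\,\sigma I\in\mathcal Q_g(x'').$$
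Now (11) yields (12). In particular, $\tilde d(y,\cdot)\to\tilde d(\bar y,\cdot)$ uniformly on bounded sets as $y\to\bar y$.

Next we use criticality to find $u_0$ with
$$d(\bar y,u_0)>\|u_0\|^2/\delta.\tag{13}$$
If there were no such vector, (12) would give $d(y,u)\le2\|u\|^2/\delta$ for all $u$ and all $y$ near $\bar y$. The $C^{1,1}$ function $t\mapsto\varphi(\bar y+tk)$ has second derivative $d(\bar y+tk,k)$ almost everywhere. Hence, for small $k$,
$$\varphi(\bar y+k)-\varphi(\bar y)-\langle\bar x,k\rangle\le\|k\|^2/\delta.$$
Lemma 3.1 with $T=\sqrt{\delta/2}\,I$ would then give $\frac\delta2I\in\mathcal Q_g(\bar x)$, that is, $\frac\delta4I\in\mathcal Q_f(\bar x)$. This contradicts the criticality of $\bar Q=0$.

The function $d(\bar y,\cdot)$ is convex and bounded on bounded sets, hence continuous. By (13), $d(\bar y,u)-\|u\|^2/\delta$ has a positive lower bound on a closed ball centered at $u_0$. The uniform convergence of $\tilde d$ now shows that, for all $y$ near $\bar y$, we have $d(y,\cdot)=\tilde d(y,\cdot)$ on this ball. By Lemma 3.2, $\nabla\varphi$ is strictly differentiable at $\bar y$ with some derivative $B\in\mathbb S$.

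Since $\nabla\varphi$ has the Lipschitz local inverse $\nabla g$, there is $c>0$ with $\|Bk\|\ge c\|k\|$ for all $k$. Being self-adjoint, $B$ is therefore invertible. From
$$x'-x''=B(y'-y'')+o(\|y'-y''\|)\quad\text{and}\quad\|y'-y''\|=O(\|x'-x''\|)$$
we conclude that $\nabla g$ is strictly differentiable at $\bar x$ with derivative $B^{-1}$. Hence $\nabla f$ is strictly differentiable there as well. □

The next theorem makes this quantitative, with a constant that does not depend on the dimension.

**Theorem 4.2.** *Let $f$ be $C^{1,1}$ around $\bar x$, let $\bar Q\in\mathcal Q_f(\bar x)$ be critical, and let $\mathcal Q_f$ be $\alpha$-Hölder-like around $(\bar x,\bar Q)$ with radius $\delta$. Then $f$ is $C^{2,\alpha}$ around $\bar x$. More precisely, put $M:=\|\nabla^2f(\bar x)-\bar Q\|$ and take any $\kappa>\max\{1,2M^2/\delta^2-1\}$. Then*
$$\|\nabla^2f(x')-\nabla^2f(x'')\|\le\kappa\,E_\delta(x',x'')\quad\text{for all }x',x''\text{ near }\bar x.\tag{14}$$

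*Proof.* Assume again that $\bar Q=0$. By Theorem 4.1 and (9), $m_f(x;0)\to0$ as $x\to\bar x$. Thus, for $x$ near $\bar x$, the operator $Q_x:=m_f(x;0)I$ is a critical subhessian at $x$ with $B_{\delta/2}(Q_x)\subset B_\delta(0)$. By (3), Theorem 4.1 applies at $(x,Q_x)$. Hence $f$ is $C^2$ around $\bar x$, and (2) is available.

Write $A,A',A''$ for the Hessians at $\bar x,x',x''$, and put $E:=E_\delta(x',x'')$. Fix $\tau\in(0,\delta)$. We claim that for $x',x''$ near $\bar x$,
$$|\langle(A'-A'')e,e\rangle|\le E\quad\text{whenever }\|e\|=1\text{ and }\|Ae\|\le\tau.\tag{15}$$
Choose $\mu\in(\tau,\delta)$, and let $A'$ and $A''$ be within $\mu-\tau$ of $A$. Since $A\succeq0$, we have $A'+\mu I\succeq\tau I$. Also $\|A'e\|\le\mu$. Define
$$v:=(A'+\mu I)e,\qquad Q:=\frac{v\otimes v}{\langle v,e\rangle}-\mu I.$$
The Cauchy–Schwarz inequality for the form of $A'+\mu I$ gives $Q\preceq A'$, and clearly $\langle Qe,e\rangle=\langle A'e,e\rangle$. Furthermore,
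$$\|v\|^2=\|A'e\|^2+2\mu\langle A'e,e\rangle+\mu^2\le2\mu\langle v,e\rangle,$$
so $\|Q\|\le\mu<\delta$. By (1) and (2), $Q-EI\preceq A''$. Evaluating at $e$, and then interchanging $x'$ and $x''$, proves (15).

If $M<\delta$, take $\tau>M$ to obtain (14) at once. Otherwise choose $\gamma\in(0,\pi/2)$ and $\tau$ so that
$$M\sin\gamma<\tau<\delta\quad\text{and}\quad\frac2{\sin^2\gamma}-1\le\kappa.$$
By criticality, $0$ belongs to the spectrum of $A$. So there is a unit vector $e_0$ with $\|Ae_0\|\le\tau-M\sin\gamma$.

Up to sign, every unit vector has the form $e_\theta=e_0\cos\theta+u\sin\theta$, where $u\perp e_0$ is a unit vector and $\theta\in[0,\pi/2]$. Put $q(\theta):=\langle(A'-A'')e_\theta,e_\theta\rangle$ for $\theta\in\mathbb R$. By (15), $|q|\le E$ on $[-\gamma,\gamma]$. Since $q$ is a quadratic form in $(\cos\theta,\sin\theta)$, interpolation at $0$ and $\pm\gamma$ gives
$$q(\theta)=\Big(1-\frac{\sin^2\theta}{\sin^2\gamma}\Big)q(0)+\sum_\pm\frac{\sin\theta\,\sin(\theta\pm\gamma)}{\sin\gamma\,\sin2\gamma}\,q(\pm\gamma).$$
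For $\theta\in[\gamma,\pi/2]$, the first coefficient is nonpositive, the other two are nonnegative, and the three add up to one. Hence
$$|q(\theta)|\le\Big(\frac{2\sin^2\theta}{\sin^2\gamma}-1\Big)E\le\kappa E.$$
This proves (14), and the $C^{2,\alpha}$ property follows from (3). □

We can now treat extended-real-valued functions, regarding $\mathcal Q_f$ as a mapping on the localized graph $\Gamma$.

**Theorem 4.3.** *Let $f:H\to(-\infty,\infty]$ be lsc, prox-bounded, and prox-regular at $\bar x$ for $\bar p$. Let $\bar Q\in\mathcal Q_f(\bar x,\bar p)$ be critical, let $0<\lambda<1/\max\{r,\|\bar Q\|\}$, and let $\alpha\in(0,1]$. Then the mapping $\mathcal Q_f:\Gamma\rightrightarrows\mathbb S$ is:*

(i) *locally continuous at $(\bar w,\bar Q)$ if and only if $\nabla f_\lambda$ is strictly differentiable at $\bar x+\lambda\bar p$;*

(ii) *$\alpha$-Hölder-like around $(\bar w,\bar Q)$ if and only if $f_\lambda$ is $C^{2,\alpha}$ around $\bar x+\lambda\bar p$.*

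*If the properties in* (ii) *hold, then for each $\delta>0$ there is $C>0$ such that*
$$\|\nabla^2f_\lambda(\Pi w')-\nabla^2f_\lambda(\Pi w'')\|\le C\,E_\delta(w',w'')\quad\text{for all }w',w''\in\Gamma\text{ near }\bar w.\tag{16}$$

*Proof.* By Proposition 3.3, $f_\lambda$ is $C^{1,1}$ around $\bar z$, and $\bar R:=\Psi(\bar Q)$ is a critical subhessian of $f_\lambda$ at $\bar z$. Let $\widehat E$ denote the quantity from Definition 2.2 for $\mathcal Q_{f_\lambda}$ and $\bar R$.

Take $\delta$ so small that $\Psi$ is Lipschitz, with some constant $C_1$, on $B_{2\delta}(\bar Q)\subset\mathcal O$. Choose $\delta'>0$ with $B_{\delta'}(\bar R)\subset\Psi(B_\delta(\bar Q))$. Suppose that $E:=E_\delta(w',w'')<\delta$, and let $R\in\mathcal Q_{f_\lambda}(\Pi w')\cap B_{\delta'}(\bar R)$. By Proposition 3.3(ii) and (1),
$$\Psi\big(\Psi^{-1}(R)-EI\big)\in\mathcal Q_{f_\lambda}(\Pi w''),$$
and this operator lies within $C_1E$ of $R$. By symmetry,
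$$\widehat E_{\delta'}(\Pi w',\Pi w'')\le C_1E_\delta(w',w'').$$
The same argument applied to $\Psi^{-1}$ gives a reverse estimate with suitable radii.

Since $\Pi$ is bi-Lipschitz, each property in Definition 2.2 holds for $\mathcal Q_f$ at $(\bar w,\bar Q)$ if and only if it holds for $\mathcal Q_{f_\lambda}$ at $(\bar z,\bar R)$. Assertion (i) now follows from Theorem 4.1, and (ii) from Theorem 4.2 and (2). Estimate (16) follows from (14) for small $\delta$, and then for all $\delta$ because $E_\delta$ is nondecreasing in $\delta$. □

The conditions on $f_\lambda$ do not involve $\bar Q$. Hence either property of $\mathcal Q_f$, if valid at one critical subhessian at $\bar w$, is valid at all of them. In case (ii), $\Gamma$ is a $C^{1,\alpha}$ manifold near $\bar w$, being the image of the graph of $\nabla f_\lambda$ under a linear isomorphism.

**Remark 4.4.** One cannot dispense with prox-regularity by working on the graph of $\partial_{\rm p}f$. Let $f:\mathbb R\to\mathbb R$ be the concave function that vanishes on $(-\infty,0]$, interpolates $-x^4$ affinely between the points $1/n$, and is affine on $[1/2,\infty)$. Then $\mathcal Q_f\equiv(-\infty,0]$ on the graph of $\partial_{\rm p}f$, and $0$ is critical. Derivatives of $f_\lambda$ are proximal subgradients of $f$, so they take only countably many values. If $f_\lambda$ were $C^1$ around $0$, it would thus be affine there. For small $\lambda$ this is impossible, since $f_\lambda=0$ on $(-\infty,0]$ and $f_\lambda<0$ on $(0,\infty)$.

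## 5. Lipschitzian Properties of Subjets

We turn to the subjet mapping $\partial^{2,-}f:H\rightrightarrows H\times\mathbb S$ of an arbitrary lsc function. Here prox-regularity need not be assumed. It is supplied by the following first-order step, which is in the spirit of Kenderov's theorem.

**Lemma 5.1.** *Let $f:H\to(-\infty,\infty]$ be lsc, and let $\partial^{2,-}f$ be $\alpha$-Hölder-like around $(\bar x,(\bar p,\bar Q))$ for some $\alpha\in(0,1]$. Then $f$ is $C^{1,\alpha}$ around $\bar x$, and $f+\frac r2\|\cdot\|^2$ is convex near $\bar x$ for some $r>0$.*

*Proof.* Choose a ball $U$ centered at $\bar x$ on which (3) holds and on which every set $\partial^{2,-}f(x)$ meets $B_\delta(\bar p,\bar Q)$. In particular, $f$ is finite on $U$.

We first show that $\partial_{\rm p}f$ is single-valued on $U$. Suppose that this fails at $x_0$. By convexity, $\partial^{2,-}f(x_0)\cap B_\delta(\bar p,\bar Q)$ contains two pairs with different first components. By (3), there is $c>0$ such that at every point near $x_0$ the function $f$ has two proximal subgradients at distance at least $c$.

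Let $D_n$ be the set of $x\in U$ admitting $p_1,p_2\in B_n(0)$ with $\|p_1-p_2\|\ge c$ and
$$f(u)+n\|u\|^2\ge f(x)+n\|x\|^2+\langle p_i+2nx,u-x\rangle\quad\text{for }u\in B_{1/n}(x),\ i=1,2.$$
These sets cover a neighborhood of $x_0$. By Baire's theorem, some $D_n$ is dense in a ball $V\subset U$ of diameter less than $1/n$.

Let $\psi$ be the supremum of the affine functions of $u$ on the right-hand side, over $x\in D_n\cap V$ and $i=1,2$. Their slopes are bounded, and $\psi\le f+n\|\cdot\|^2$ on $V$. Hence $\psi$ is convex and Lipschitz on $H$. At each $x\in D_n\cap V$, both vectors $p_i+2nx$ belong to $\partial\psi(x)$. This contradicts (F3).

Thus $\partial_{\rm p}f(x)=\{p(x)\}$ on $U$, and (3) gives $\|p(x')-p(x'')\|\le L\|x'-x''\|^\alpha$. By (F1), the function $f-\langle p(x),\cdot\rangle$ is $Lt^\alpha$-Lipschitz on $B_t(x)\subset U$. Therefore $\nabla f=p$ on $U$. The last assertion follows from Lemma 2.3 with $r:=\|\bar Q\|+\delta$. □

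We are ready for the principal result. Its case $\alpha=1$ answers the question posed in Section 1.

**Theorem 5.2.** *Let $f:H\to(-\infty,\infty]$ be lsc, and let $(\bar p,\bar Q)\in\partial^{2,-}f(\bar x)$.*

(i) *Let $\bar Q$ be noncritical and $\alpha\in(0,1]$. Then $\partial^{2,-}f$ is $\alpha$-Hölder-like around $(\bar x,(\bar p,\bar Q))$ if and only if $f$ is $C^{1,\alpha}$ and $f-\frac12\langle\bar Q\,\cdot,\cdot\rangle$ is strongly convex around $\bar x$.*

(ii) *Let $\bar Q$ be critical and $\alpha\in(1/2,1]$. Then $\partial^{2,-}f$ is $\alpha$-Hölder-like around $(\bar x,(\bar p,\bar Q))$ if and only if $f$ is $C^{2,\alpha}$ around $\bar x$. If the former holds with radius $\delta$ and modulus $L$, then*
$$\limsup_{\substack{x',x''\to\bar x\\x'\ne x''}}\frac{\|\nabla^2f(x')-\nabla^2f(x'')\|}{\|x'-x''\|^\alpha}\le L\max\Big\{1,\ \frac{2\|\nabla^2f(\bar x)-\bar Q\|^2}{\delta^2}-1\Big\}.\tag{17}$$

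*Proof.* The "if" part of (ii) follows from (2). In (i), strong convexity gives $t>0$ such that $B_t(\bar Q)\subset\mathcal Q_f(x)$ for all $x$ near $\bar x$. The "if" part then follows from the Hölder continuity of $\nabla f$.

Assume now that $\partial^{2,-}f$ satisfies (3). By Lemma 5.1, $f$ is $C^{1,\alpha}$ around $\bar x$. Since $\nabla f(x)\in B_\delta(\bar p)$ near $\bar x$, the mapping $x\mapsto\mathcal Q_f(x)$ satisfies (3) around $(\bar x,\bar Q)$ with the same $L$ and $\delta$.

If $\bar Q$ is noncritical, then $\bar Q+2tI\in\mathcal Q_f(\bar x)$ for some $t\in(0,\delta/2)$. By (1), $\bar Q+tI\in\mathcal Q_f(x)$ for $x$ near $\bar x$. Lemma 2.3 completes the proof of (i).

Let $\bar Q$ be critical and $\alpha>1/2$. Redefine $f$ as $\infty$ outside a small closed ball centered at $\bar x$. By Lemma 5.1, $f$ is then prox-bounded and prox-regular at $\bar x$ for $\bar p$, and $\Gamma$ agrees near $\bar w$ with the graph of $\nabla f$. So Theorem 4.3(ii) applies for a small $\lambda>0$.

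The mapping $P:=I-\lambda\nabla f_\lambda$ is thus $C^1$ around $\bar z$, and by Proposition 3.3(i) it is the local inverse of $I+\lambda\nabla f$. From (16) and the Hölder continuity of $\nabla f$, we get $C>0$ such that
$$\|DP(z')-DP(z'')\|\le C\|P(z')-P(z'')\|^\alpha,\qquad\|z'-\bar z\|\le C\|P(z')-\bar x\|^\alpha\tag{18}$$
for $z',z''$ near $\bar z$.

Let us show that $DP(\bar z)$ is invertible. For a unit vector $e$ and a small $t>0$, put
$$\rho:=\max_{0\le s\le t}\|P(\bar z+se)-\bar x\|.$$
The second estimate in (18) gives $t\le C\rho^\alpha$. The first one then yields
$$\rho\le t\big(\|DP(\bar z)e\|+C\rho^\alpha\big)\le t\|DP(\bar z)e\|+C^2\rho^{2\alpha}.$$
Since $2\alpha>1$ and $P$ is continuous at $\bar z$, we can fix $t$, independently of $e$, so that $C^2\rho^{2\alpha-1}\le1/2$. Then
$$\|DP(\bar z)e\|\ge\frac\rho{2t}\ge\frac{(t/C)^{1/\alpha}}{2t}.$$
As $DP(\bar z)$ is self-adjoint, it is invertible.

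By the inverse function theorem, $f$ is $C^2$ around $\bar x$, with
$$I+\lambda\nabla^2f(x)=\big[DP(x+\lambda\nabla f(x))\big]^{-1}.$$
The first estimate in (18) shows that the right-hand side is $\alpha$-Hölder in $x$. In particular, $f$ is $C^{1,1}$ around $\bar x$, so (17) follows from Theorem 4.2. □

The following example shows that the restriction on $\alpha$ in (ii) is sharp.

**Example 5.3.** Let $f(x):=\frac43|x_2|^{3/2}$ on $\mathbb R^2$, and put $s:=|x_2|^{1/2}$. For $s>0$ the Hessian is $\operatorname{diag}(0,1/s)$, while for $s=0$ we have $\mathcal Q_f(x)=\{Q\mid Q_{11}\le0\}$. Thus $\bar Q=0$ is critical at the origin. For $0\le s<1/2$ and $|Q_{12}|,|Q_{22}|<1$, the Schur complement gives
$$Q\in\mathcal Q_f(x)\iff Q_{11}+\frac{s\,Q_{12}^2}{1-sQ_{22}}\le0.$$
The fraction is $4$-Lipschitz in $s$. Hence lowering $Q_{11}$ by $4\|x'-x''\|^{1/2}$ turns any element of $\mathcal Q_f(x')\cap B_1(0)$ into an element of $\mathcal Q_f(x'')$, for $x',x''$ near the origin. Since $\nabla f$ is $\frac12$-Hölder, $\partial^{2,-}f$ is $\alpha$-Hölder-like around $(0,(0,0))$ for every $\alpha\le1/2$. Yet $f$ is not even $C^{1,1}$ around the origin.

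In the first-order result of [2], the gradient inherits the modulus $L$ unchanged. At second order a loss is unavoidable, and for $\alpha=1$ the leading term in (17) is optimal.

**Example 5.4.** Let $0<\delta\le1/\sqrt2$ and $a:=2/\delta^2-3\ge1$. Consider
$$f(x):=\tfrac12x_2^2+\tfrac a6x_2^3-\tfrac12x_1^2x_2\quad\text{on }\mathbb R^2.$$
Then $\nabla^2f(0)=\operatorname{diag}(0,1)$, and $\bar Q=0$ is critical at the origin.

Suppose that $Q\in\mathcal Q_f(x')\cap B_\delta(0)$ has distance $\ell>0$ from $\mathcal Q_f(x'')$. By (1) and (2), $\ell$ is the largest eigenvalue of $Q-\nabla^2f(x'')$. A corresponding unit eigenvector $e$ satisfies
$$\ell\le\big\langle(\nabla^2f(x')-\nabla^2f(x''))e,e\big\rangle=\langle b,x'-x''\rangle,\qquad b:=(-2e_1e_2,\ ae_2^2-e_1^2).$$
It also satisfies $\|\nabla^2f(x'')e\|\le\delta+\ell$, so $|e_2|\le\delta+o(1)$ as $x',x''\to0$. Since
$$\|b\|^2=1+(a-1)\,e_2^2\,\big((a+3)e_2^2-2\big)\quad\text{and}\quad(a+3)\delta^2=2,$$
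we get $\|b\|\le1+o(1)$.

The Lipschitz constant of $\nabla f$ near the origin is also $1+o(1)$. So $\partial^{2,-}f$ is Lipschitz-like around $(0,(0,0))$ with radius $\delta$ and any modulus $L>1$. Estimate (17) gives the upper bound $2/\delta^2-1$, while its left-hand side is at least $a=2/\delta^2-3$.

**Remark 5.5.** Two natural variants of Theorem 5.2(ii) are false. Let $N\subset\mathbb R$ be a measurable set such that both $N$ and its complement meet every interval in positive measure. Let $\psi$ be a convex $C^{1,1}$ function with $\psi''=\mathbf 1_N$ almost everywhere. It is not $C^2$ on any interval.

First, the subjet cannot be replaced by the *limiting* subjet of [13]. Indeed, $\mathcal Q_\psi(x)\subset(-\infty,1]$ everywhere, with equality on a dense set. The limiting subjet is therefore the Lipschitz mapping $x\mapsto\{\psi'(x)\}\times(-\infty,1]$.

Second, it is not enough to have a Lipschitz selection of critical subhessians. For $f(x_1,x_2):=\psi(x_2)$, the zero operator is a critical subhessian at every point. The smoothness in Theorem 5.2(ii) comes from controlling the nearby subhessians as well.
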